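# Matrix Scaling on Hereditary Cones is Convex, CLS-Complete, or NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scaling of a symmetric matrix $A$ is a positive diagonal matrix $X$ such that $XAX$ has unit row sums. We determine the complexity of scaling on every hereditary cone. This is a family of rational symmetric matrices that contains the identity and is closed under positive combinations, permutation and positive diagonal congruences, taking principal submatrices, and bordering by zeros. If the cone consists of nonnegative matrices, of positive semidefinite matrices, or of Z-matrices, the problem is convex and polynomial. On any other cone of copositive-plus matrices, scalability can be tested by linear programming, but computing a scaling to an accuracy given in binary is CLS-complete. On all remaining cones, even scaling to a fixed accuracy is NP-hard. We also prove a dichotomy in every degree, for sums of rescaled copies of finitely many forms that are strictly positive on the nonnegative orthant. Scaling such sums to marginals and accuracy given in binary is polynomial if a single substitution $y=x^p$, $p>0$, or $y=\ln x$ makes all the forms convex. Otherwise it is CLS-complete.

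## 1. INTRODUCTION

A positive vector $x$ *scales* an $n\times n$ symmetric matrix $A$ if

$$x_i(Ax)_i=1,\qquad i=1,\dots,n. \tag{S}$$

It is an *$\varepsilon$-scaling* if each equation holds within $\varepsilon<1$. The solutions of (S) are the stationary points of $f(x)=\frac12x^TAx-\sum\ln x_i$.

The problem is well understood for nonnegative matrices [4, 13, 18] and for positive semidefinite matrices [15]. It is also well understood for Z-matrices, whose off-diagonal entries are nonpositive; see [16] for fast algorithms. These three cases have a common explanation. Call a function *$p$-convex* if it is convex in the variables $x_i^p$ when $p>0$, or in the variables $\ln x_i$ when $p=0$. Then $f$ is $0$-convex, $1$-convex, and $2$-convex, respectively.

Marshall and Olkin [17] proved that every strictly copositive matrix is scalable. Their proof minimizes a nonconvex function and gives no polynomial algorithm. For further results see [11, 12]. Khachiyan [14] proved that testing scalability is NP-hard in general, and concluded that arbitrary matrices are unlikely to have a good characterization of scalability. This leaves the question of which classes do have one.

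In this paper we answer that question for all classes with the closure properties of the three classical ones. A *hereditary cone* is a family $\mathcal K$ of rational symmetric matrices of all orders that contains the identity matrices and is closed under

- sums and positive rational multiples;
- simultaneous permutations of rows and columns, and $A\mapsto DAD$ for positive rational diagonal $D$;
- deleting a row with its column, and inserting a zero row and column.

Recall that $A$ is *copositive* if $z^TAz\ge0$ for all $z\ge0$. It is *copositive-plus* if, moreover, equality implies $Az=0$. Below, membership of the input in $\mathcal K$ is a promise, and $\varepsilon$ is written in binary.

**THEOREM 1.** *Let $\mathcal K$ be a hereditary cone.*

(i) *If $\mathcal K$ is contained in the nonnegative matrices, in the positive semidefinite matrices, or in the Z-matrices, then testing scalability and computing an $\varepsilon$-scaling take polynomial time on $\mathcal K$.*

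(ii) *If not, but all matrices in $\mathcal K$ are copositive-plus, then scalability can be tested in polynomial time. Computing an $\varepsilon$-scaling of a scalable $A\in\mathcal K$ is* CLS*-complete.*

(iii) *In all other cases there is a constant $\varepsilon>0$ for which it is* NP*-hard to distinguish scalable matrices in $\mathcal K$ from those with no $\varepsilon$-scaling.*

The class CLS $=$ PPAD $\cap$ PLS captures the complexity of gradient descent [5, 7]. Thus the scalings of Marshall and Olkin are as hard to compute as KKT points of general smooth functions. Theorem 1 also shows that the three classical cones are maximal, since adding any one matrix from outside generates a hard cone. For example, scalability is NP-hard for matrices with nonnegative off-diagonal entries. It is also NP-hard for sums of a nonnegative and a positive semidefinite matrix.

The role of convexity is not peculiar to matrices. Theorem 2 in Section 6 treats finite families of strictly positive forms of any degree, with prescribed marginals. Scaling is polynomial if the forms are $p$-convex for a common $p\ge0$, and CLS-complete otherwise.

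Two devices in Section 4 come from [14]: pendant variables with zero diagonal entry, and the two roots of a quadratic as truth values. Our CLS-hardness proofs start from the theorem of Fearnley, Goldberg, Hollender, and Savani [8] on quadratic programs over a box. Their construction depends on the walls of the box. In (S) the barrier has fixed weight, so we have to build walls out of degenerate stationary points. Other hardness results for stationary points are in [1, 10]. A model for classifying a problem by its permitted summands is the dichotomy of Thapper and Živný [19] for finite domains.

## 2. UPPER BOUNDS

Throughout, $|x|$ is the maximum norm. For a form $P$ and marginals $r>0$, an *$\varepsilon$-scaling* is a vector $x>0$ with

$$|x_i\,\partial_iP(x)-r_i|\le\varepsilon r_i\qquad\text{for all } i. \tag{2.1}$$

The problem (S) is the case $P=\frac12x^TAx$, $r_i=1$.

**PROPOSITION 1.** *Fix $d$. Given a rational form $P$ of degree $d$, rational $r$ and $\varepsilon$, and a rational $\mu>0$ with $P(x)\ge\mu|x|^d$ for $x\ge0$, finding an $\varepsilon$-scaling is in* CLS. *It takes polynomial time if $P$ is $p$-convex for a fixed algebraic number $p\ge0$.*

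*Proof.* Let $f=P-\sum r_i\ln x_i$. Choose $R$ with $d\mu(R/2)^d>2\sum r_i$. Then choose $0<\tau<R/4$ so that $|x_i\partial_iP|\le r_i/2$ whenever $0\le x\le R$ and $x_i\le2\tau$. Both numbers have polynomial size.

Consider a sufficiently accurate KKT point of $f$ on $[\tau,R]^n$. It has no coordinate below $2\tau$, since there $\partial_if\le-r_i/(2x_i)$. Hence $x_i\partial_iP\le2r_i$ for all $i$, and Euler's identity gives $|x|<R/2$. The point is therefore interior, and it is an $\varepsilon$-scaling.

On this box $f$ and $\nabla f$ can be approximated in polynomial time, and their Lipschitz constants have polynomial size. An approximate fixed point of the projected gradient step can thus be found in PPAD [6, Proposition 2.2]. It can also be found in PLS, by rounding the steps to a fine grid and using $f$ as the potential. So the problem is in CLS [7]. If $P$ is $p$-convex, so is $f$, and the ellipsoid method [9] minimizes it to the required accuracy. ■

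Part (i) of Theorem 1 is known. The positive semidefinite case is treated in [15]. A scalable Z-matrix satisfies $Ax>0$ for some $x>0$, so it is positive definite [2]. For nonnegative matrices, scalability is a matching condition [4, 18], and the logarithms of the row and column factors can be taken polynomially bounded [13]. By convexity and symmetry, the geometric mean of these factors solves (S). The ellipsoid method then applies in the variables $\ln x_i$.

Now let $A$ be copositive-plus, and test by linear programming whether $Az=0$ for some nonzero $z\ge0$. If so, $Ax>0$ is impossible and $A$ is not scalable. If not, $A$ is strictly copositive, hence scalable [17]. The minimum of $x^TAx$ on the simplex is then a positive rational of polynomial size [21], so Proposition 1 applies. This proves the upper bounds in (ii).

## 3. THREE HARD CONES

We identify $A$ with the form $x^TAx$. Each of our reductions uses finitely many fixed members of $\mathcal K$. It writes its output explicitly as a positive combination of rescaled copies of them.

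**PROPOSITION 2.** *If a matrix in $\mathcal K$ has an off-diagonal entry of sign $\sigma=\pm1$, then for some $\gamma>0$*

$$ax^2+by^2+2\sigma cxy\in\mathcal K\quad\text{for all rational } a,b>0,\ \ 0\le c\le\gamma\sqrt{ab}. \tag{3.1}$$

*Proof.* Add a diagonal matrix to a $2\times2$ principal submatrix and normalize. This gives $x^2+y^2+2\sigma c_0xy\in\mathcal K$ with $c_0>0$. Let $\gamma=c_0/4$. Multiply $x$ and $y$ by rationals in $[\sqrt a/2,\sqrt a]$ and $[\sqrt b/2,\sqrt b]$. Multiply the form by a factor at most 1 to obtain the required mixed term, and add the missing diagonal. ■

We also need to merge variables. An *$m$-lift* of a form $q(x_1,\dots,x_n)$ is a form

$$m\,q(\bar x_1,\dots,\bar x_n)+\sum_i\alpha_i\sum_{k=1}^m(x_{ik}-\bar x_i)^2,\qquad\alpha_i\ge0,$$

where $\bar x_i$ is the mean of $x_{i1},\dots,x_{im}$. The forms having an $m$-lift in $\mathcal K$ make up a hereditary cone $\mathcal K_m$.

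**PROPOSITION 3.** (a) *If $q$ is scalable, so are its lifts. The means of an $\varepsilon$-scaling of a lift form an $\varepsilon$-scaling of $q$.*

(b) *Let $B\in\mathcal K$ have nonnegative diagonal, and let $z^1,z^2\ge0$ be rational vectors with disjoint supports. Put $T_i=B(z^i)$ and $D_i=\sum_a b_{aa}(z^i_a)^2$. If $T_i\le0$ or $D_i>0$ for each $i$, then $B(x_1z^1+x_2z^2)\in\mathcal K_m$ for all large $m$.*

*Proof.* (a) Let $A$ be the matrix of $q$. The row sums of the scaled lift are $\varphi_i(x_{ik})$, where

$$\varphi_i(t)=t\,[(A\bar x)_i+\alpha_i(t-\bar x_i)].$$

Giving all copies the same value proves the first claim. At an $\varepsilon$-scaling, the bracket is positive and nondecreasing between $\min_kx_{ik}$ and $\max_kx_{ik}$. So $\varphi_i$ is increasing there, and $\varphi_i(\bar x_i)=\bar x_i(A\bar x)_i$ lies in $[1-\varepsilon,1+\varepsilon]$.

(b) For $a$ in the support of $z^i$, substitute $z^i_ax_{i,\pi_i(a)}$ for the $a$th variable of $B$, where $\pi_i$ is an injection into $\{1,\dots,m\}$. Set the other variables to zero. Average over all $\pi_1,\pi_2$ and multiply by $m$. The result is in $\mathcal K$. It is the lift with $\alpha_i=(mD_i-T_i)/(m-1)$, and these numbers are nonnegative for large $m$. ■

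By (a), hardness on $\mathcal K_m$ implies hardness on $\mathcal K$. By (b), applied to unit vectors after adding a multiple of $I$, the off-diagonal signs occurring in $\mathcal K$ also occur in $\mathcal K_m$.

We claim that, after replacing $\mathcal K$ by $\mathcal K_m$ if necessary, case (ii) of Theorem 1 leads to (A) below, and case (iii) leads to (B) or (C).

(A) $\mathcal K$ satisfies (3.1) for both signs and contains $x^2+y^2+2\beta xy$ for some $\beta>1$.

(B) $\mathcal K$ contains all matrices with nonnegative off-diagonal entries.

(C) $\mathcal K$ satisfies (3.1) for both signs and contains $2xy+y^2/8$.

In case (ii), some member has a negative entry, which is off the diagonal by copositivity. Also $B(v)<0$ for some $B\in\mathcal K$ and rational $v$. After adding a small multiple of $I$, we may assume that $B$ has positive diagonal. Merging along the positive and negative parts of $v$ gives an indefinite copositive binary form. Rescaling it and adding small diagonal terms gives (A).

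In case (iii), some member has a positive off-diagonal entry. Suppose first that some $B\in\mathcal K$ is not copositive. Then we obtain $-x^2$, either from a negative diagonal entry or by merging along a rational $z\ge0$ with $B(z)<0$. Together with (3.1) this gives (B).

Otherwise all members are copositive, and one has a negative off-diagonal entry. Moreover, $B(z)=0$ and $Bz\ne0$ for some $B\in\mathcal K$ and $z\ge0$. Since $z$ minimizes $B$ on the orthant, $Bz$ vanishes on the support of $z$, and $(Bz)_j>0$ for some other $j$. These conditions are linear, so we may take $z$ rational. Merging along $z$ and the $j$th unit vector gives $2bxy+cy^2$ with $b>0$ and $c\ge0$. Rescaling and adding a multiple of $y^2$ gives (C).

## 4. THE NP-HARD CASE

*Proof of Theorem 1* (iii). Let $\sigma=1$ in case (B) and $\sigma=-1$ in case (C). Satisfiability is NP-complete for formulas with three distinct variables in each clause and at most four occurrences of each variable [20]. Take such a formula, with $\nu$ variables and clauses in all. Let $s_{ji}=1,-1$, or $0$ according as variable $i$ occurs positively, negatively, or not at all in clause $j$. Define

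$$L_j(x)=\tfrac32+\sum_is_{ji}\left(x_i-\tfrac54\right).$$

If $x_i=2$ means true and $x_i=\frac12$ means false, then $L_j\ge\frac34$ on satisfied clauses and $L_j=-\frac34$ on the others.

Let $1/\delta$ be a large integer depending only on $\mathcal K$, and let $N=\nu\delta^{-4}$. If clause $j$ has $n_j$ negative literals, put $c_j=2-n_j\delta^2+\frac12\delta^3L_j(0)$.

The matrix $A$ has indices $w_1,\dots,w_N$, two indices $x_i,y_i$ for each variable, and one index $z_j$ for each clause. Its diagonal entries are $1$ at $w_k,y_i$ and $-\sigma$ at $x_i,z_j$. Its nonzero off-diagonal entries are

$$A_{x_iw_k}=\frac{5\sigma}{2N},\qquad A_{z_jw_k}=\frac{\sigma c_j}{N},\qquad A_{x_iy_i}=\delta,$$

$$A_{z_jy_i}=\sigma\delta^2\ \ (s_{ji}=-1),\qquad A_{z_jx_i}=\tfrac12\sigma\delta^3\ \ (s_{ji}=1).$$

When $\sigma=-1$, we also attach two pendant indices $\ell$ to each index $v$ among the $x_i,z_j$. They have $A_{\ell v}=1$ and no other nonzero entries.

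In case (B), clearly $A\in\mathcal K$. In case (C) we divide the diagonal among the off-diagonal entries. Each pendant entry receives $\frac18$ from $v$. Each entry $A_{vw_k}$ receives $1/(4N)$ from $v$ and $1/\nu$ from $w_k$. The other entries number at most five per row, and each receives $\frac1{10}$ from both ends. For small $\delta$, (3.1) applies to all nonpendant entries, so $A\in\mathcal K$.

Each pendant row says $\ell v=1$. After these rows are eliminated, the scaling equations are

$$w_k(w_k+G_0)=1,\qquad y_i(y_i+G_i)=1, \tag{4.1}$$

$$x_i(E_i-x_i)=1,\qquad z_j(F_j-z_j)=1. \tag{4.2}$$

Here, with $\bar w$ the mean of the $w_k$,

$$G_0=\frac\sigma N\Big(\tfrac52\sum x_i+\sum c_jz_j\Big),\qquad G_i=\delta x_i+\sigma\delta^2\sum_{j:\,s_{ji}=-1}z_j,$$

$$E_i=\tfrac52\bar w+\sigma\delta y_i+\tfrac12\delta^3\sum_{j:\,s_{ji}=1}z_j,\qquad F_j=c_j\bar w+\delta^2\sum_{i:\,s_{ji}=-1}y_i+\tfrac12\delta^3\sum_{i:\,s_{ji}=1}x_i.$$

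All implied constants in this proof are absolute. Suppose that $x,z=O(1)$ and that (4.1) holds within $\delta^4$. Then $w_k=1+O(\delta^4)$ and $y_i=1-\frac12\delta x_i+O(\delta^2)$. Hence

$$E_i=\tfrac52+O(\delta),\qquad F_j=2+\tfrac12\delta^3L_j(x)+O(\delta^4). \tag{4.3}$$

Assume that $A$ has a $\delta^4$-scaling. Then (4.2) holds within $3\delta^4$. Let $U$ be the largest of the $x_i,z_j$, and $U'$ the largest of the $w_k,y_i$. By (4.1), $U'\le2+2\delta U$. Since $x_i<E_i$ and $z_j<F_j$, we also have $U\le4U'+\delta U$. So $U=O(1)$, and (4.3) holds. By (4.2), each $x_i$ is within $O(\delta)$ of $2$ or $\frac12$, and $F_j\ge2\sqrt{1-3\delta^4}$. Thus $L_j(x)\ge-O(\delta)$ for every $j$, and rounding $x$ satisfies the formula.

Conversely, let $x^*\in\{\frac12,2\}^{\,\cdot}$ be a satisfying assignment, and consider the box $|x-x^*|\le\frac1{10}$, $1\le z_j\le2$. For $(x,z)$ in this box, (4.1) has a unique positive solution, which depends continuously on $(x,z)$. By (4.3), $2<F_j<\frac52$. Replace $x_i$ by the root of $t(E_i-t)=1$ near $x_i^*$, and $z_j$ by the larger root of $t(F_j-t)=1$. This maps the box continuously into itself. By Brouwer's theorem it has a fixed point, which yields a scaling of $A$. ■

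## 5. THE CLS-COMPLETE CASE

We write $O_*(\cdot)$ for a bound whose implied constant is a computable number of size polynomial in the instance being reduced. This constant never depends on the small parameter $\eta$. So $\eta$ can be chosen, with polynomially many digits, to meet each smallness requirement below.

**PROPOSITION 4.** *Given a rational symmetric matrix $M$ with nonnegative entries, a rational vector $b$, and $\varepsilon>0$, it is* CLS*-hard to find a real vector $u$ with*

$$|u_j^3+(Mu+b)_j|\le\varepsilon\qquad\text{for all } j. \tag{Q}$$

*Proof.* By [8], it is CLS-hard to find a $\zeta$-KKT point of a quadratic polynomial $Q$ on $[-1,1]^n$, with $\zeta$ given in binary. This is a point $t$ such that $\partial_iQ(t)\le\zeta$ if $t_i>-1$, and $\partial_iQ(t)\ge-\zeta$ if $t_i<1$.

*Step 1: replacing the walls by repeated squaring.* Let $C\ge1$ bound the sum of the absolute values of the coefficients of each $\partial_iQ$. Take $\tau\le\frac12$ with $(C+5)\tau\le\zeta$, and put $\lambda=\tau/C$. Choose $m$, of polynomial magnitude, with $2^m\exp(-\tau2^m)\le\lambda\tau/2$. Put $\kappa=2^{-2m-5}\lambda\tau$ and $\varepsilon=8^{-m-1}\kappa$. Define

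$$\Phi=\lambda Q(t)+\sum_{i=1}^n\sum_{k=0}^m\rho_{ik}^2,\qquad\rho_{ik}=s_{ik}^2-s_{i,k+1},$$

where $s_{i0}=t_i$ and $s_{i,m+1}=0$. If $|\nabla\Phi|\le\varepsilon$, then, with $i$ suppressed,

$$|\lambda\,\partial Q+4t\rho_0|\le\varepsilon,\qquad|\rho_{k-1}-2s_k\rho_k|\le\varepsilon\quad(1\le k\le m). \tag{5.1}$$

All coordinates are below 2 in absolute value. Indeed, a largest coordinate of absolute value $R\ge2$ would give $4R^3\le6R^2+2R+1$, which is false. We make three observations.

First, $\rho_k\ge-\kappa$ for every $k$. If $\rho_{k-1}<-\kappa'$ with $\kappa'\ge2\varepsilon$, then $s_k>0$, and (5.1) gives $\rho_k<-\kappa'/8$. Iterating from $\kappa'=\kappa$ contradicts $\rho_m=s_m^2\ge0$.

Second, $|t|\le1-\tau$ implies $|\rho_0|\le\lambda\tau$. By (5.1), $|s_k(1+2\rho_k)-s_{k-1}^2|\le\varepsilon$. Hence $|s_k|\le s_{k-1}^2+6\kappa$ whenever $|s_{k-1}|\le1$. By induction,

$$|s_k|\le(1-\tau)^{2^k}+6\kappa(2^k-1)\le1.$$

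Using (5.1) again, $|\rho_0|\le2^m(s_m^2+\varepsilon)\le\lambda\tau$.

Third, $|t|\ge1+\tau$ implies $\rho_0>\tau$. If $|s_k|\ge1+\tau$ and $\rho_k\le\tau$, then $s_{k+1}\ge1+\tau$ and, for $k<m$, $\rho_{k+1}\le\tau$. Iterating contradicts $s_{m+1}=0$.

Apply the third observation and (5.1) to the largest $|t_i|$. Since $\lambda|\partial_iQ|\le\tau\max(1,|t|)$, all $|t_i|$ are below $1+\tau$. If $|t_i|\le1-\tau$, the second observation gives $|\partial_iQ|\le5\tau$. Otherwise the first gives $\operatorname{sign}(t_i)\,\partial_iQ\le\tau$. Rounding the latter coordinates to $\pm1$ changes the gradient by at most $C\tau$, and produces a $\zeta$-KKT point.

The polynomial $\Phi/4$ has the form $\frac14\sum u_j^4+c(u)$ with $c$ of degree three. So it is CLS-hard to solve $u_j^3+\partial_jc(u)=0$ approximately.

*Step 2: removing the cubic terms.* We use the identity

$$24\,xyz=(x+y+z)^3+(x-y-z)^3+(y-x-z)^3+(z-x-y)^3.$$

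Absorbing coefficients into one factor of each monomial, we can write, up to a constant,

$$c(u)=b^Tu+\tfrac12u^TMu+\tfrac1{27}\sum_k\ell_k(u)^3$$

with rational linear forms $\ell_k$. Let $t_k=\eta\ell_k(\xi)$, and consider

$$\tfrac14\sum_j\xi_j^4+\eta^9b^T\xi+\tfrac12\eta^6\xi^TM\xi+\sum_k\Big(\tfrac14z_k^4-z_k(1+t_k)+t_k+\tfrac16t_k^2\Big).$$

Its stationarity equations have the form (Q), except for the signs of the matrix entries. If they hold within $\eta^{39}$, then $z_k=(1+t_k)^{1/3}+O(\eta^{13})$. Uniformly for real $t$,

$$1+t/3-(1+t)^{1/3}=t^2/9+O(|t|^3).$$

Substituting $\xi=\eta^3u$ in the equations for $\xi$ therefore gives

$$u_j^3+\partial_jc(u)=O_*\big(\eta^4(1+|u|^3)\big).$$

The largest coordinate shows that $|u|=O_*(1)$, so the error is $O_*(\eta^4)$.

*Step 3: removing the signs.* Write $M=M^+-M^-$ with $M^\pm$ symmetric and nonnegative. With powers taken coordinatewise, consider

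$$u^3+M^+u+M^-v+b+\eta^{-1}(u+v)=0,$$

$$v^3+M^-u+M^+v-b+\eta^{-1}(u+v)=0.$$

This system has a nonnegative symmetric matrix. Suppose it holds within $\eta$. Taking the inner product with $(u,v)$ shows that $|u|,|v|=O_*(1)$, and so $u+v=O_*(\eta)$. Subtracting the two equations gives $u^3+Mu+b=O_*(\eta)$. ■

To reproduce (Q) by scaling, we use many copies of a small system with a single, degenerate solution. A *cell* is a fixed system of equations with a distinguished quantity $\xi$ and a parameter $h$, called the field, that has the following property. There are $\theta,K,\varepsilon_0>0$ such that, if $|h|,\varepsilon\le\varepsilon_0$ and the equations hold within $\varepsilon$, then

$$|h+\theta\xi^3|\le K(\xi^4+\varepsilon),\qquad|\xi|^3\le K(|h|+\varepsilon). \tag{5.2}$$

**PROPOSITION 5.** *Take one copy of a cell for each variable of* (Q). *Suppose that their equations hold within $O_*(\eta^4)$, that their fields are $O_*(\eta^2)$, and that*

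$$h_j=\theta(\eta^2M\xi+\eta^3b)_j+O_*(\eta^2|\xi|^2+\eta^4) \tag{5.3}$$

*if $|\xi|\le1$. Then $u=\xi/\eta$ solves* (Q) *with error $O_*(\eta)$.*

*Proof.* By (5.2), $|\xi|=O_*(\eta^{2/3})$ and

$$u_j^3+(Mu+b)_j=O_*(|\xi|\,|u|^3+\eta|u|^2+\eta).$$

The largest coordinate shows that $|u|=O_*(1)$. Then $|\xi|=O_*(\eta)$, and the right side is $O_*(\eta)$. ■

*Proof of Theorem 1* (ii). Assume (A). Choose integers $a$ and $N$ with $a-(a+1)/\beta\ge2$ and $N\ge16a^2/\gamma^2$, and put $g=2a/N$. With $s=(x+y)/2$ and $\xi=(x-y)/2$, define

$$q_0=2xy+\sum_{k=1}^N\big[w_k^2+2g(w_k-s)^2\big].$$

This form is strictly copositive. Expanding it gives

$$q_0=a(x^2+y^2)+2(a+1)xy-2g(x+y)\sum w_k+(1+2g)\sum w_k^2.$$

Subtract $(a+1)/\beta$ times $x^2+y^2+2\beta xy$. Then subtract the forms $x^2/N+w_k^2/4-2gxw_k$, and the same forms with $y$ in place of $x$. These lie in $\mathcal K$ by (3.1). What remains is diagonal with entries at least $\frac12$. Hence $q_0-\frac12I\in\mathcal K$.

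We claim that the scaling equations of $q_0$, with a field added as follows, form a cell:

$$x\big(y+2a(s-\bar w)+h\big)=1,\qquad y\big(x+2a(s-\bar w)-h\big)=1,\qquad w_k\big(w_k+2g(w_k-s)\big)=1.$$

Put $\omega=1/(s^2-\xi^2)-1$. The equations are equivalent to

$$h=-\xi\omega,\qquad2a(s-\bar w)=s\omega,\qquad w_k-w_k^{-1}=2g(s-w_k). \tag{5.4}$$

The last equation forces all $w_k$ to have a common value $w$, and $s-w$ has the sign of $w-1$.

Let $h=0$. If $\xi\ne0$, then $\omega=0$, so $s=w=1$, which contradicts $\omega=0$. Thus $\xi=0$ and $2a(s-w)=s^{-1}-s$. Comparing signs gives $s=w=1$. So the vector of all ones is the only solution.

For small $h$ and $\varepsilon$, summing the equations and using strict copositivity bounds all approximate solutions from above. The equations then bound them away from zero. By compactness, they tend to the unique solution as $h,\varepsilon\to0$.

At $\xi=0$, the last two equations of (5.4) are the stationarity conditions of a function of $(s,w_1,\dots,w_N)$ with positive definite Hessian. By the implicit function theorem, they determine these variables smoothly in terms of $\xi^2$ and the errors. To first order in $\xi^2$,

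$$s-w=\frac{s-1}{1+g},\qquad\omega=\xi^2-2(s-1)=2a(s-w).$$

Hence $\omega=\theta\xi^2+O(\xi^4+\varepsilon)$ with $\theta=a/(1+a+g)$. The first equation of (5.4) now gives (5.2).

Given an instance of (Q), take one copy of $q_0$ for each variable and one additional variable $z$. Form

$$q=\sum_jq_0^{(j)}+z^2+2\theta\eta^2\,\xi^TM\xi+4\theta\eta^3z\,b^T\xi.$$

The last two terms have a matrix $E$ with entries $O_*(\eta^2)$. For small $\eta$, (3.1) gives $\frac12I+E\in\mathcal K$, and so $q\in\mathcal K$. Also, $q(x)\ge\mu\sum x_i^2$ on the orthant for a fixed $\mu>0$. Thus $q$ is scalable, and its $\eta^4$-scalings are $O_*(1)$.

At such a point $z=1+O_*(\eta^3)$, and the $j$th cell has field $h_j=\theta(\eta^2M\xi+\eta^3zb)_j$. Propositions 4 and 5 complete the proof. ■

## 6. FORMS OF ARBITRARY DEGREE

Let $\Gamma$ be a finite set of rational forms of a common degree $d\ge2$, each positive at every nonzero $x\ge0$. An instance of *$\Gamma$-scaling* consists of rational $r>0$ and $\varepsilon>0$, written in binary, and a form $P$ given as a sum of terms

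$$c\,B(\lambda_1x_{i_1},\dots,\lambda_kx_{i_k}),\qquad B\in\Gamma. \tag{6.1}$$

The numbers $c,\lambda_1,\dots,\lambda_k$ are positive rationals. Indices may be repeated, and every variable must occur. The task is to find $x>0$ satisfying (2.1). In other words, we scale a symmetric tensor, possibly with negative entries, to prescribed slice sums.

**THEOREM 2.** *If there is a $p\ge0$ for which all forms in $\Gamma$ are $p$-convex, then $\Gamma$-scaling is solvable in polynomial time. Otherwise it is* CLS*-complete.*

For a polynomial $V$, let $g$ and $H$ denote the gradient and Hessian of $V(e^{u_1},\dots,e^{u_k})$. By the chain rule, $V$ is $p$-convex if and only if

$$H-p\operatorname{diag}(g)\ \text{ is positive semidefinite everywhere.} \tag{6.2}$$

This condition is semialgebraic in $p$, so a common exponent can be taken algebraic. It is preserved by sums and by the substitutions in (6.1). The instance also supplies a bound $P\ge\mu|x|^d$ with $\mu$ of polynomial size. Hence both upper bounds follow from Proposition 1.

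Assume from now on that there is no common exponent. Let $\mathcal V$ consist of the sums of terms (6.1) with positive real parameters, in which some variables may be replaced by positive constants. It contains $x^d$. By Euler's identity, each $V\in\mathcal V$ satisfies

$$V\ge c|x|^d,\qquad\sum x_i\partial_iV\ge c|x|^d-K(1+|x|^{d-1}) \tag{6.3}$$

for some $c,K>0$. These bounds are uniform when the substituted constants remain bounded. Call $V$ *unstable* if at some point $g>0$ and $H$ has a negative eigenvalue.

**PROPOSITION 6.** *Some $V\in\mathcal V$ is unstable.*

*Proof.* Consider the pairs $(\alpha,\beta)=(v^THv,\ \sum g_iv_i^2)$, over all $V\in\mathcal V$, all points, and all vectors $v$. They form a convex cone, since polynomials in disjoint variables can be added. The cone contains $(d^2,d)$.

We claim that it contains a pair with $\alpha<0<\beta$. Otherwise $p=\inf\{\alpha/\beta:\beta>0\}$ is nonnegative. Since $p$ is not a common exponent, (6.2) gives a pair with $\alpha'<p\beta'$, and necessarily $\beta'\le0$. Add to it a pair whose $\beta$ is slightly larger than $-\beta'$ and whose ratio $\alpha/\beta$ is close to $p$. The sum has $\alpha<0<\beta$, a contradiction.

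Take $V$ and $v$ realizing such a pair. Rescale so that the point is $x=(1,\dots,1)$, and replace the variables with $v_i=0$ by the constant 1. The remaining numbers $v_1,\dots,v_k$ generate an abelian group under multiplication. It has finite subsets $F$ for which $|v_iF\setminus F|/|F|$ is arbitrarily small for all $i$, as every finitely generated abelian group does. Put

$$V_F=\sum_{c\in F}c^{-2}\,V(x_{cv_1},\dots,x_{cv_k}),$$

with one variable $x_\tau$ for each $\tau\in\bigcup_iv_iF$.

At the point of all ones, the Hessian form of $V_F$ takes the value $|F|\alpha$ on the vector whose $\tau$th coordinate is $\tau$. If $\tau\in\bigcap_iv_iF$, the $\tau$th coordinate of the gradient is $\beta/\tau^2>0$. There are only $o(|F|)$ other indices $\tau$. For each of them add $K\tau^{-2}x_\tau^d$, where $K>\sum|g_i|v_i^2$. The gradient becomes positive, and the Hessian value becomes $|F|\alpha+o(|F|)<0$. ■

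**PROPOSITION 7.** *There are $V_0\in\mathcal V$ and $r>0$, with algebraic parameters, such that the equations*

$$x_1\partial_1V_0-r_1+h=0,\qquad x_i\partial_iV_0-r_i=0\quad(i\ge2)$$

*form a cell with $\xi=\ln x_1$. Moreover, $V_0-\delta x_1^d\in\mathcal V$ for some $\delta>0$.*

*Proof.* Choose an unstable $V$ with as few variables as possible. Instability is an open condition. So we may assume that the parameters are rational, that instability occurs at the point of all ones, and that $V-\delta\sum x_i^d\in\mathcal V$ for some $\delta>0$. Let $r$ be the gradient at that point.

Fix $x_1>0$. The function $V-\sum r_i\ln x_i$ is coercive in the logarithms of the other variables, and its Hessian in these variables is positive definite at each stationary point. Otherwise, subtracting a small multiple of $\sum_{i\ge2}x_i^d$ would give an unstable polynomial with fewer variables. By the mountain pass theorem, there is exactly one stationary point.

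Let $G(y)$ be the value of $x_1\partial_1V-r_1$ at this point, where $y=x_1^d$. The function $G$ is analytic on $(0,\infty)$ and semialgebraic over $\mathbb Q$. We have $G(1)=0$. Also $G'(1)<0$, because $dG/d\ln x_1$ is the Schur complement of the positive definite block in $H$.

By (6.3), $G(y)\to-r_1$ as $y\to0$, and $G(y)\ge c'y$ for large $y$, with $c'>0$. Puiseux expansions [3] then give $yG'(y)\to0$ as $y\to0$, and $G'(y)>0$ for large $y$.

Adding $tx_1^d/d$ to $V$ and $\rho$ to $r_1$ replaces $G$ by $G+ty-\rho$. To choose $t$ and $\rho$, let

$$I(y)=G(y)-yG'(y),\qquad S=\{y: G'(y)\le0,\ I(y)\ge0\}.$$

The set $S$ is compact and contains 1. Let $-t<0$ be the minimum of $G'$ on $S$. Every minimizer is a strict local minimum of $G'$ on $(0,\infty)$. Indeed, $G'$ is strictly monotone on each side of it. Since $I'=-yG''$, moving in a direction that decreases $G'$ would increase $I$ and stay in $S$.

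Take a minimizer $y^*$, and let $\rho=I(y^*)\ge0$ and $\tilde G=G+ty-\rho$. Then $\tilde G$ vanishes at $y^*$ to odd order at least three. Suppose that $\tilde G(y)=0$ and $\tilde G'(y)\le0$. Then $I(y)\ge G(y)+ty=\rho$, so $y$ lies in $S$ and is a minimizer. It follows that $\tilde G$ is strictly increasing near each of its zeros. Hence $y^*$ is its only zero. Rescale $x_1$ so that $y^*=1$.

Suppose that the order of this zero is $2j-1>3$. Take two rescaled copies of the system that share only $x_1$, so as to obtain

$$G_\kappa(y)=\tilde G((1+\kappa)y)+\tilde G((1-\kappa)y).$$

As $\kappa\to0$, the function $\kappa^{2-2j}G_\kappa'(1+\kappa w)$ converges locally, with all derivatives, to a positive multiple of $(w+1)^{2j-2}+(w-1)^{2j-2}$. This limit has a unique minimum, which is nondegenerate. On a fixed neighborhood of 1 we also have $\tilde G'(y)\ge c''(y-1)^{2j-2}$ with $c''>0$. So, for small rational $\kappa$, the function $G_\kappa'$ has a unique and nondegenerate minimum in a fixed neighborhood of 1.

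Subtract from $G_\kappa$ its tangent line at that minimum. The coefficients of the line tend to zero with $\kappa$, so the spare term $\delta x_1^d$ and the positive marginal allow this change. The difference is strictly increasing in the neighborhood. It has no zero outside, where $|G_\kappa(y)|/(1+y)$ is bounded away from zero. It therefore has a single zero, of order exactly three.

In either case, after rescaling $x_1$, we obtain a system with algebraic parameters and a unique solution at $h=0$. Eliminating the other variables leaves the equation $\theta\xi^3+O(\xi^4)+h=0$ with $\theta>0$. By (6.3), approximate solutions with small $h$ lie in a compact subset of the open orthant, so they tend to this solution. The implicit function theorem now gives (5.2). ■

*Proof of Theorem 2.* For a form of degree $d$, Euler's identity shows that $H-d\operatorname{diag}(g)$ has zero row sums. If its off-diagonal entries were always nonpositive, the form would be $d$-convex. So some member of $\Gamma$ has a positive mixed second derivative at a rational point. Fixing its other variables and rescaling, we obtain $B(x,x')\in\mathcal V$ with

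$$\partial_\xi\partial_{\xi'}B(e^\xi,e^{\xi'})=1\quad\text{at } \xi=\xi'=0.$$

Given an instance of (Q), take one copy of the cell of Proposition 7 for each variable. Add the terms

$$\theta\eta^2M_{ij}\,B(e^{\xi_i},e^{\xi_j}),\qquad i<j.$$

This is permitted because $M\ge0$. Next add $a_je^{d\xi_j}/d$ to the polynomial, and add $\rho_j$ to the corresponding marginal. This changes the $j$th field by

$$a_j-\rho_j+da_j\xi_j+O(|a_j|\xi_j^2).$$

We can thus choose $a_j,\rho_j=O_*(\eta^2)$ so that the field has constant term $\theta\eta^3b_j$, and its coefficient of $\xi_j$ is $\theta\eta^2M_{jj}$. Then (5.3) holds. For small $\eta$, the polynomial stays in $\mathcal V$ and the marginals stay positive.

Round the positive parameters to positive rationals with error at most $\eta^4$. Replace every substituted constant by the corresponding multiple of a new variable $x_0$, and call the resulting form $P$. Our instance of $\Gamma$-scaling is

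$$P+\eta^{-4}x_0^d/d,\qquad r_0=\eta^{-4},\qquad\varepsilon=\eta^4.$$

Take an $\varepsilon$-scaling. Summing all its equations gives $x_0^d\le3$ for small $\eta$. Summing all but the equation for $x_0$, and using (6.3), gives $|x|=O_*(1)$. The equation for $x_0$ then gives $x_0=1+O_*(\eta^4)$. So the equations of all cells hold within $O_*(\eta^4)$, with fields $O_*(\eta^2)$. Propositions 4 and 5 finish the proof. ■

Finally, by (6.2) and Tarski's theorem, one can decide from $\Gamma$ which alternative of Theorem 2 holds. The CLS-hardness proofs use exponentially small $\varepsilon$. The proof of Theorem 2 also uses strict positivity and marginals written in binary, whereas Theorem 1 needs neither.
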